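\documentclass[final,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Conditions for Recovering
Shift-Invariant Signals from Lowpass Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lowpass filter discards part of the spectrum of its input, yet a
structured input may still be determined by the output. Suppose that
the signal is spanned by the $T$-shifts of $N$ square integrable
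generators, that these shifts form a Riesz basis, and that the filter
is ideal with cutoff $\pi/T_c$. Eldar and Pohl showed that the
filtered shifts can form a Riesz basis only if $T/T_c\geq N$. In that
range they do so if a certain $\lfloor T/T_c\rfloor\times N$ matrix of
spectral values is uniformly bounded below almost everywhere, and this
condition is also necessary when $T/T_c$ is an integer. We give a
short, self-contained proof of these statements, under the same
hypotheses. All three follow from one energy identity for a passband
made of a whole number of intervals of length $2\pi/T$. Rounding the
cutoff down to such a passband gives sufficiency, and rounding it up
gives the bound on the bandwidth. The proof uses neither the Grammian
criterion for Riesz bases nor a distinction between odd and even cases.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Measurement devices respond over a limited range of frequencies. A
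lens blurs fine detail, and a receiver removes high frequencies before
it samples. Whatever is lost in this way can be restored only with the
help of a signal model. A common model is a shift-invariant (SI)
space, in which the signal is a combination of the shifts, by multiples
of $T$, of $N$ known generators. The spectrum of such a signal is
controlled by $N$ functions of period $2\pi/T$. A passband that covers
several periods therefore sees the same unknowns several times, and may
supply enough equations to solve for them.

Eldar and Pohl \cite{EP} made this precise for an ideal lowpass filter
(LPF) and generators that form a Riesz basis. Their main result has
three parts: a minimal bandwidth for stable recovery, a sufficient
condition on the generators, and a converse to that condition when the
passband is a whole number of periods long. Lowpass front ends of this
type have since been used for modulo sampling \cite{KE} and for time
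encoding \cite{NKE} of SI signals.

Our purpose is to prove all three parts by a simpler argument.
Section~\ref{sec:problem} describes the setting. In
Section~\ref{sec:cond} we compute the output energy when the passband
is a whole number of periods long, which settles that case. Every other
cutoff is then handled by comparison with such a passband. A narrower
one yields the sufficient condition, since widening a filter cannot
decrease the output energy. A wider one yields the minimal bandwidth,
since it produces a square matrix with a zero row. The only tools are
the theorems of Plancherel and Parseval. Section~\ref{sec:alg} gives
the resulting reconstruction formula, and Section~\ref{sec:concl}
concludes.

The closest earlier proof is that of \cite{EP}; our numbering and
comparisons refer to its arXiv version. It starts from the Grammian
criterion for Riesz bases of shifts \cite{BDR,GHM,RS,Bow}, which it
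quotes. The Grammian of the filtered generators is factored, and the
factor is split into interior rows and two boundary rows. A separate
count of rows gives the minimal bandwidth, and a second, shifted
Grammian is needed when the number of periods is even. A related matrix
criterion, for $k$ generators bandlimited to a set that tiles $k$
times, was obtained by fiberization in \cite[Thm.~2.13]{AAC}; see also
\cite[Thm.~4.2]{AAC26}.

We use none of these results, but we do borrow two standard devices.
Cutting a band into equal subbands is familiar from Papoulis' sampling
expansion \cite{Pap} and is used in the algorithm of
\cite[Sec.~IV]{EP}. Testing an integral inequality on indicator
functions times vectors from a countable dense set is the usual way to
prove the Grammian criterion; see, e.g., \cite{Bow}. Accordingly,
Proposition~\ref{prop:whole} below is a version of that criterion with
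finitely many rows, and we claim no novelty for it. The simplification
lies in the reduction of the whole theorem to this one case. It removes
the infinite aliasing sums, the boundary rows, the parity cases and the
separate count of rows.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notations}

We write $\|\cdot\|$ for the norms of $L^2=L^2(\RR)$ and of
$\ell^2=\ell^2(\ZZ;\CC^N)$, and $|\cdot|$ for the Euclidean norm. The
Fourier transform is $\hat x(\omega)=\int x(t)e^{-j\omega t}dt$, so
that $\|\hat x\|^2=2\pi\|x\|^2$. The ideal LPF $P_\Omega$ multiplies
$\hat x$ by the indicator function of $[-\Omega,\Omega]$.

Fix $T>0$ and put $J=[-\pi/T,\pi/T]$. For $\ba\in\ell^2$, with
components $a_1,\dots,a_N$, let
\[
  \hat\ba(\omega)=\sum_{k\in\ZZ}\ba[k]\,e^{-j\omega kT}.
\]
This function has period $2\pi/T$. On any interval of that length,
$\hat\ba$ ranges over all square integrable $\CC^N$-valued functions,
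and the integral of $|\hat\ba|^2$ equals $(2\pi/T)\|\ba\|^2$.

\subsection{Problem Formulation}

Given generators $\phi=\{\phi_1,\dots,\phi_N\}\subset L^2$, consider
the signals
\begin{equation}
\label{eq:x}
  x_\ba(t)=\sum_{n=1}^N\sum_{k\in\ZZ}a_n[k]\,\phi_n(t-kT).
\end{equation}
We say that $\phi$ \emph{forms a Riesz basis} (for the closed span of
its shifts) if there are $0<A\leq B<\infty$ with
\begin{equation}
\label{eq:riesz}
  A\|\ba\|^2\leq\|x_\ba\|^2\leq B\|\ba\|^2,\qquad \ba\in\ell^2 .
\end{equation}
The upper bound, imposed on finitely supported $\ba$, already makes
\eqref{eq:x} converge in $L^2$ for every $\ba\in\ell^2$. It also gives
\begin{equation}
\label{eq:xhat}
  \hat x_\ba(\omega)=\sum_{n=1}^N\hat\phi_n(\omega)\,\hat a_n(\omega)
  \quad\text{a.e.}
\end{equation}
For finite sums this is the shift rule, and in general one passes to
the limit along an a.e.\ convergent subsequence of partial sums.

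We observe $y_\ba=P_{\pi/T_c}x_\ba$, where $T_c>0$. As the filter is
bounded and commutes with shifts, $y_\ba$ is the signal \eqref{eq:x}
built from the filtered generators $\psi_n=P_{\pi/T_c}\phi_n$. Since
$\|y_\ba\|\leq\|x_\ba\|$, the family $\psi=\{\psi_1,\dots,\psi_N\}$
inherits the upper bound in \eqref{eq:riesz}. The question is when it
also has a lower bound. In that case $\ba\mapsto y_\ba$ has a bounded
inverse on its range, so that $\ba$ and $x_\ba$ can be recovered stably
from the filter output.

\section{Recovery Conditions}
\label{sec:cond}

For an integer $L\geq1$, the band $[-L\pi/T,L\pi/T]$ is tiled by the
intervals $J+\omega_\ell$ with centers
\[
  \omega_\ell=(L+1-2\ell)\,\pi/T,\qquad 1\leq\ell\leq L .
\]
Let $\bPhi_L(\omega)$ be the $L\times N$ matrix with entries
\[
  [\bPhi_L(\omega)]_{\ell,n}=\hat\phi_n(\omega+\omega_\ell),
  \qquad\omega\in J .
\]
For odd and for even $L$ alike, this is the matrix of
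\cite[Prop.~3]{EP}. The condition of interest is
\begin{equation}
\label{eq:cond}
  \bPhi_L^*(\omega)\bPhi_L(\omega)\succeq\alpha\bI
  \quad\text{for a.e. }\omega\in J .
\end{equation}
We first show that it describes exactly the energy in this band.

\begin{proposition}
\label{prop:whole}
Let $\phi$ satisfy the upper bound in \eqref{eq:riesz}, let $L\geq1$
be an integer, and let $\alpha>0$. Then \eqref{eq:cond} holds if and
only if
\begin{equation}
\label{eq:lower}
  \|P_{L\pi/T}\,x_\ba\|^2\geq\frac{\alpha}{T}\,\|\ba\|^2
  \quad\text{for all }\ba\in\ell^2 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The centers differ by multiples of $2\pi/T$, so
$\bu(\omega)=\hat\ba(\omega+\omega_\ell)$ does not depend on $\ell$.
By \eqref{eq:xhat}, the $\ell$th entry of $\bPhi_L(\omega)\bu(\omega)$
is $\hat x_\ba(\omega+\omega_\ell)$. Plancherel's and Parseval's
theorems therefore give
\begin{multline}
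\label{eq:energy}
  \|P_{L\pi/T}\,x_\ba\|^2-\frac{\alpha}{T}\,\|\ba\|^2\\
  =\frac{1}{2\pi}\int_J
  \Bigl(|\bPhi_L(\omega)\bu(\omega)|^2-\alpha|\bu(\omega)|^2\Bigr)
  d\omega .
\end{multline}
Under \eqref{eq:cond} the integrand is nonnegative, which proves
\eqref{eq:lower}.

Conversely, assume \eqref{eq:lower}. For $\bv\in\CC^N$, let $E_\bv$ be
the set of $\omega\in J$ with $|\bPhi_L(\omega)\bv|^2<\alpha|\bv|^2$.
Choose $\ba$ so that $\bu=\bv$ on $E_\bv$ and $\bu=0$ on the rest of
$J$. The integrand in \eqref{eq:energy} is then negative on $E_\bv$ and
zero elsewhere, so $E_\bv$ is a null set. If \eqref{eq:cond} fails at
$\omega$, then by continuity in $\bv$ we have $\omega\in E_\bv$ for
some $\bv$ with rational real and imaginary parts. These countably many
sets have a null union.
\end{IEEEproof}

Rounding the cutoff up to $N\pi/T$ now gives the minimal bandwidth,
which is \cite[Prop.~2]{EP}.

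\begin{proposition}
\label{prop:bw}
Let $\phi$ form a Riesz basis, and let $\psi_n=P_{\pi/T_c}\phi_n$. If
$\psi$ forms a Riesz basis, then $\pi/T_c\geq N\pi/T$.
\end{proposition}

\begin{IEEEproof}
Suppose that $\pi/T_c<N\pi/T$, so that $P_{N\pi/T}\,y_\ba=y_\ba$.
Apply Proposition~\ref{prop:whole} to $\psi$ with $L=N$. It shows that
the square matrix $\bPsi_N(\omega)=[\hat\psi_n(\omega+\omega_\ell)]$ is
invertible for a.e.\ $\omega\in J$. But its first row is zero whenever
$\omega+(N-1)\pi/T>\pi/T_c$, and this holds on an interval to the left
of $\omega=\pi/T$. This is a contradiction.
\end{IEEEproof}

Rounding the cutoff down gives the condition on the generators, which
is \cite[Prop.~3]{EP}.

\begin{proposition}
\label{prop:suff}
Let $\phi$ form a Riesz basis, let $\psi_n=P_{\pi/T_c}\phi_n$ with
$\pi/T_c\geq N\pi/T$, and put $L=\lfloor T/T_c\rfloor$. If
\eqref{eq:cond} holds for some $\alpha>0$, then $\psi$ forms a Riesz
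basis. If $T/T_c$ is an integer, the converse is true as well.
\end{proposition}

\begin{IEEEproof}
Since $L\pi/T\leq\pi/T_c$, condition \eqref{eq:cond} and
Proposition~\ref{prop:whole} give
\[
  \frac{\alpha}{T}\|\ba\|^2\leq\|P_{L\pi/T}\,x_\ba\|^2
  \leq\|y_\ba\|^2\leq B\|\ba\|^2 .
\]
If $T/T_c=L$, then $y_\ba=P_{L\pi/T}\,x_\ba$. A lower Riesz bound for
$\psi$ is then the inequality \eqref{eq:lower}, which implies
\eqref{eq:cond}.
\end{IEEEproof}

This completes the proof of the theorem of Eldar and Pohl. The rest of
the section consists of comments on it.

For an arbitrary cutoff, one may apply Proposition~\ref{prop:whole} to
$\psi$ with $K=\lceil T/T_c\rceil$ rows. If $\phi$ forms a Riesz basis,
it follows that $\psi$ does so exactly when
$\bPsi_K^*\bPsi_K\succeq\alpha\bI$ a.e.\ for some $\alpha>0$. Up to a
shift in $\omega$, this matrix is the Grammian of $\psi$. Thus the
preliminary recovery statement \cite[Prop.~1]{EP} is obtained too.

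The proof of Proposition~\ref{prop:bw} needs only one vanishing row.
The row count in the arXiv version of \cite{EP} asks for both boundary
rows to vanish at the same frequency, and this requires a modification
when $\lfloor T/T_c\rfloor$ is even. For $T/T_c=2$, for instance, those
rows are taken at $\omega\pm2\pi/T$, and one of the two points lies in
the passband for every $\omega\in J$.

A single example shows that the bound in Proposition~\ref{prop:bw} is
attained, and that the converse in Proposition~\ref{prop:suff} fails
for every noninteger ratio $T/T_c>N$.

\begin{example}
Let $T/T_c\geq N$. For $1\leq n\leq N$, let $\hat\phi_n$ equal
$\sqrt T$ on
\[
  I_n=\Bigl(\tfrac{\pi}{T_c}-\tfrac{2\pi n}{T},\;
  \tfrac{\pi}{T_c}-\tfrac{2\pi(n-1)}{T}\Bigr]
\]
and zero elsewhere. These intervals are disjoint, have length $2\pi/T$,
and lie in the passband. Hence $\psi=\phi$ and
$\|y_\ba\|=\|x_\ba\|=\|\ba\|$, so both families form Riesz bases. In
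particular, this happens when $T/T_c=N$.

Now let $T/T_c$ be a noninteger and $L=\lfloor T/T_c\rfloor$. The
interval $I=(L\pi/T,\pi/T_c]$ is nonempty and contained in $I_1$.
Choose $\hat a_1$ to agree on $I_1$ with the indicator function of $I$,
and put $a_n=0$ for $n>1$. Then $\ba\neq0$ while
$P_{L\pi/T}\,x_\ba=0$. By Proposition~\ref{prop:whole}, condition
\eqref{eq:cond} fails for every $\alpha>0$.
\end{example}

\section{Recovery Algorithm}
\label{sec:alg}

The subbands used above also give the reconstruction method of
\cite[Sec.~IV]{EP}, in one formula for both parities. Assume the
hypotheses of Proposition~\ref{prop:suff} and condition
\eqref{eq:cond}. Collect the values $\hat y_\ba(\omega+\omega_\ell)$,
$1\leq\ell\leq L$, in a vector $\hat\by(\omega)$. All these frequencies
lie in the passband, so $\hat\by=\bPhi_L\bu$ on $J$. The left inverse
$\bG=(\bPhi_L^*\bPhi_L)^{-1}\bPhi_L^*$ returns $\bu$, and hence
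\begin{equation}
\label{eq:rec}
  \ba[k]=\frac{T}{2\pi}\int_J\bG(\omega)\,\hat\by(\omega)\,
  e^{j(\omega+\omega_1)kT}\,d\omega .
\end{equation}
By \eqref{eq:cond}, the operator norm of $\bG(\omega)$ is at most
$\alpha^{-1/2}$ a.e. If \eqref{eq:rec} is applied to $y_\ba+w$ with
noise $w\in L^2$, the theorems of Parseval and Plancherel show that the
result $\tilde\ba$ satisfies
\[
  \|\tilde\ba-\ba\|^2\leq\frac{T}{\alpha}\,\|w\|^2 .
\]

\section{Conclusions and Open Problems}
\label{sec:concl}

For an ideal LPF and finitely many generators that form a Riesz basis,
we have derived the recovery conditions of Eldar and Pohl from the
identity \eqref{eq:energy}. Only passbands that are a whole number of
periods long have to be analyzed. The minimal bandwidth and the
sufficient condition follow by rounding the cutoff in opposite
directions.

The paper \cite{EP} also asks for which generators a periodic mixer,
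placed before the filter, can make recovery possible. Mixer designs
appear in \cite{KE,NKE}. The general question concerns the existence of
a suitable mixer rather than a test for given generators, and the
present argument does not answer it.

\end{document}
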